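# Sketching the χ² Statistic in a Secure Enclave: Near-Optimal Space for Finding All Significant SNPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The SkSES framework of Kockan et al. searches a case/control cohort for significant SNPs within the small memory of a secure enclave. It sketches the difference between case and control allele counts as a proxy for the χ² statistic. A rare variant can be highly significant while this difference is small. With $n$ SNPs, $m$ cases and $m$ controls, the main theorem of SkSES therefore uses about $nm/\tau^2$ bits to return every SNP with $\chi^2\ge\tau$.

We give a one-pass sketch that tracks χ² itself, up to a constant factor. We use the SkSES model, in which the entries are independent, the allele frequencies are unknown, and at most $k$ SNPs differ between the two groups. Samples arrive one after another, in an order independent of their contents.

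**Results:** Let $K\ln n\le\tau\le m/512$ for a large constant $K$, and ignore logarithmic factors and an additive term $k$. Our sketch returns all SNPs with $\chi^2\ge\tau$ using $n/\sqrt\tau$ bits for every order of the samples, and $n/\tau$ bits when cases and controls are well interleaved. For worst-case frequencies, we prove that every linear sketch of the allele counts needs $\min\{n,\,nm/\tau^2\}$ bits, so no tuning of SkSES gives this improvement. We also prove that every one-pass algorithm needs $\min\{n/\sqrt\tau,\,nm/\tau^2\}$ bits when the cases arrive first. This determines the space complexity for the worst order.

## 1 Introduction

Secure enclaves let several institutions run a genome-wide association study (GWAS) without showing their data to one another or to the host. An enclave is too small to keep counters for every SNP, so SkSES [1] keeps a count sketch [2] or a count-min sketch [3]. The sketched vector $\mathbf F$ is the difference between the allele counts of $m$ cases and $m$ controls. The main result of [1], its Theorem 2, estimates all $n$ entries of $\mathbf F$ to within $\epsilon m$ using

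$$O\!\left(\frac{n\rho}{\epsilon^2m}\log n\log m\right)\text{ bits}.\tag{1}$$

Here $\rho$ is the average allele frequency, which [1] treats as a constant.

The aim, however, is to find the SNPs with a large χ² statistic. A SNP carried by $\tau$ cases and no control has $\chi^2\ge\tau$, although its entry in $\mathbf F$ is only $\tau$. To return it we need $\epsilon<\tau/m$, and (1) becomes roughly $nm/\tau^2$. For $\tau\le\sqrt m$ this is no better than storing every count.

Standard sketching tools do not remove this difficulty. Improved $\ell_2$ heavy hitter algorithms [4, 5] concern insertion-only streams, and they use one error scale for all coordinates. Hellinger and χ² distances can be sketched when each coordinate arrives already summed [6, 7], but multiplicative approximation needs linear space under worst-case incremental updates [8]. In a GWAS the counts are accumulated one sample at a time.

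The closest result for random inputs is Shamir's hide-and-seek theorem [9]. In our notation, it says that about $n/\tau$ bits are necessary and sufficient when all null frequencies are known to equal $1/2$. Later memory lower bounds for the needle problem and for planted structures [10, 11] also have a known null distribution. In a GWAS the null frequencies are unknown and vary widely. We show that the answer then depends polynomially on the order of the samples.

In this paper we replace $nm/\tau^2$ by $n/\sqrt\tau$ for an arbitrary order, and by $n/\tau$ for a well interleaved one, up to logarithmic factors and an additive term (Theorem 3). The first bound is smaller when $\tau\ll m^{2/3}$, and the second when $\tau\ll m$. We use the independent-entry model of [1] and assume $\tau\ge K\ln n$. For $\tau\le m/512$ we show that linear sketches cannot achieve these improvements (Theorem 4). In the same range, the better of our bound and (1) is optimal up to logarithmic factors for the worst order (Theorem 5).

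The data structure combines the count sketch with two known ideas. One is the square-root embedding used for Hellinger distance in [6]. The other is Shamir's use of different samples for different blocks of coordinates [9], of which our interleaved bound is a direct extension. To our knowledge, the bound for general orders and the lower bounds of Theorems 4 and 5 are new.

## 2 Methods

### 2.1 Setup

There are $m$ case vectors and $m$ control vectors in $\{0,1\}^n$, and all their entries are independent. Entry $i$ equals 1 with probability $\rho_{i1}$ in a case and $\rho_{i2}$ in a control. These probabilities are unknown. At most $k$ SNPs, the *targets*, have $\rho_{i1}\ne\rho_{i2}$, where $1\le k\le n/10$. This is the model of [1], except that we do not need the targets' frequencies or effect sizes to be constants.

The vectors arrive one after another, and the sequence of labels is fixed independently of their contents. The order has *imbalance* at most $D$ if the numbers of cases and controls in every prefix differ by at most $D$. Alternating order has $D=1$, and $D=m$ covers every order.

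Throughout, $n$ is sufficiently large and $K$ is a sufficiently large absolute constant. The notation $\tilde O,\tilde\Theta$ hides powers of $\log(nm)$. As in [1], we do not count the $O(\log^2n)$ bits that describe hash functions.

### 2.2 Identifying the Significant SNPs with Limited Memory

Let $f_i^+$ and $f_i^-$ be the allele counts of SNP $i$ among cases and controls. Put $\mathbf F[i]=f_i^+-f_i^-$ and $f_i=f_i^++f_i^-$. The statistic used in [1] is

$$\chi_i^2=\mathbf F[i]^2\left(\frac1{f_i}+\frac1{2m-f_i}\right),$$

with $\chi_i^2=0$ if $f_i\in\{0,2m\}$. Since $|\mathbf F[i]|\le\min\{f_i,2m-f_i\}$ and $f_i(2m-f_i)\le m^2$, we have

$$2\mathbf F[i]^2/m\ \le\ \chi_i^2\ \le\ 2|\mathbf F[i]|.\tag{2}$$

**Definition 1. Screening SNPs at threshold $\tau$.**

*Input:* The parameters $n,m,k,\tau,D$, followed by one pass over the $2m$ labeled vectors.

*Output:* A list $L$ of at most $n/10$ SNPs. For every choice of frequencies with at most $k$ targets, $L$ must contain all $i$ with $\chi_i^2\ge\tau$ with probability at least $0.9$.

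Our lower bounds hold for this weak requirement. Our algorithm returns at most $k$ SNPs and fails with probability at most $1/n$.

As in SkSES, a second pass can then compute the exact statistic on $L$. This answers any later query for the top SNPs in a chosen subset, provided the SNPs in the answer have $\chi^2\ge\tau$.

### 2.3 A Two-Sided Proxy for the χ² Statistic

The two sides of (2) are far apart for rare variants. We use instead the function

$$\phi(x)=\sqrt x-\sqrt{1-x},\qquad x\in[0,1].$$

**Lemma 1.** *For every SNP $i$,*
$$\tfrac12\chi_i^2\ \le\ m\big(\phi(f_i^+/m)-\phi(f_i^-/m)\big)^2\ \le\ 2\chi_i^2.$$

The same function bounds the sampling noise uniformly over all frequencies. The next lemma is a form of Okamoto's inequality [12].

**Lemma 2.** *Let $Z\sim\mathrm{Bin}(u,p)$ and $\xi=\sqrt u\,(\phi(Z/u)-\phi(p))$. Then $\Pr[\xi^2\ge x]\le2e^{-x/2}$ for all $x\ge0$, and $\mathbb E\,e^{\xi^2/4}\le3$.*

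Both lemmas are proved in the Appendix.

### 2.4 The Windowed Sketch

Applying $\phi$ requires a completed count, and the enclave cannot count all SNPs at once. We therefore count each SNP on a short window of samples and sketch the transformed counts. Set

$$T=\left\lfloor\min\left\{n,\ \frac{\tau}{K\ln n},\ \sqrt{\frac{m\tau}{D\ln n}}\right\}\right\rfloor,\qquad u=\left\lfloor\frac mT\right\rfloor,\qquad\Delta=\sqrt{\frac{\tau u}m}.$$

Split the SNPs into $T$ *blocks* of size at most $\lceil n/T\rceil$. Split the first $Tu$ cases into $T$ consecutive *windows* of $u$ vectors, and do the same for the controls. Collect the blocks into *groups* of $\nu=\lceil D/u\rceil$ consecutive blocks, the last group possibly being smaller.

Each group has a count sketch, allocated when it is first needed. Its depth is $d=\Theta(\log n)$ and its width is

$$w=\Theta\!\left(k+\frac n\tau\Big(1+\frac{DT}m\Big)\right).$$

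The enclave proceeds as follows.

1. During the $j$-th case window, count the alleles of the SNPs in block $j$ exactly and ignore all other SNPs. Do the same for the controls in a second array.
2. When a window ends, replace each count $Z$ by $\lfloor\sqrt u\,\phi(Z/u)\rfloor$. Add these values to the group's sketch, with sign $+$ for cases and $-$ for controls. Then clear the array.
3. When all case and control windows of a group have ended, query each SNP of the group. Add it to $L$ if its estimate has absolute value at least $\Delta/3$ and $|L|<k$. Then release the sketch.

Increasing $T$ shrinks the arrays to $n/T$ counters, but it also weakens the squared signal from $\tau$ to $\tau/T$. If all cases arrive first, the sketch then needs width about $nT/\tau$. The two costs balance at $T\approx\sqrt\tau$.

**Theorem 3.** *In the model of Section 2.1, let $K\ln n\le\tau\le m$ and let the order have imbalance at most $D$, where $1\le D\le m$. With probability at least $1-1/n$, the windowed sketch lists every SNP with $\chi_i^2\ge\tau$ and lists only targets.*

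*(i) It uses*
$$O\!\left(\left(k\log n+\frac{n\log n}\tau+n\sqrt{\frac{D\log n}{m\tau}}\right)\log m\right)\text{ bits}.$$
*In particular, $O\big((k\log n+n\sqrt{\log n/\tau})\log m\big)$ bits suffice for every order.*

*(ii) If $D\le m\ln n/\tau$, the count sketches can be replaced by plain arrays. The same guarantee then holds with*
$$O\!\left(k\log(nm)+\frac{n\log n}\tau\,\log\frac{m\log n}\tau\right)\text{ bits}.$$

The proof is in the Appendix.

### 2.5 Lower Bounds on Enclave Memory

In the lower bounds, an algorithm uses $S$ bits if it has at most $2^S$ states between consecutive vectors and after the last one. It may use unlimited memory while reading a vector, and its random bits and clock are free.

A *linear sketch* of $S$ bits stores $\sum_i(f_i^+\mathbf a_i+f_i^-\mathbf b_i)$. The coefficients $\mathbf a_i,\mathbf b_i$ lie in an abelian group of order at most $2^S$ and are chosen independently of the data. Decoding is arbitrary. This covers both sketches of [1], with any parameters.

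The following statements hold already for $k=1$. In them, $\tau_0$ is a sufficiently large absolute constant.

**Theorem 4.** *Let $\tau_0\le\tau\le m/512$. Every linear sketch that screens at threshold $\tau$ uses $\Omega(\min\{n,\ nm/\tau^2\})$ bits.*

**Theorem 5.** *Let $\tau_0\le\tau\le m/512$, and suppose all cases precede all controls. Every one-pass algorithm that screens at threshold $\tau$ uses*
$$\Omega\!\left(\min\left\{\frac{n}{\sqrt\tau\,\log\tau},\ \frac{nm}{\tau^2\log^2\tau}\right\}\right)\text{ bits}.$$

The hard instance for Theorem 5 hides rare SNPs among common ones. An algorithm with $S\ll n$ bits cannot remember which are which, so it can recognize only an $O(S/n)$ fraction of the rare alleles. Compressing these into the state that awaits the controls loses another factor $S/n$. The proof makes these two losses precise and obtains, roughly, $(S/n)^2\tau\gtrsim1$. The unrecognized alleles account for the second term of the minimum.

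For interleaved orders we use Shamir's bound [9], adapted to list outputs.

**Proposition 6.** *Let $\tau_0\le\tau\le m/512$. For every fixed order, screening at threshold $\tau$ requires $\Omega(n/\tau)$ bits.*

All three statements are proved in the Appendix.

## 3 Results

### 3.1 The Space Needed for Screening

For $K\ln n\le\tau\le m/512$, the bounds above determine the space complexity in three settings.

| Setting | Optimal space | At $\tau=\sqrt m$ | Lower bound |
|---|---|---|---|
| Linear sketches, including [1] | $\tilde\Theta(\min\{n,\ nm/\tau^2\})$ | $n$ | Theorem 4 |
| One pass, worst order | $\tilde\Theta(\min\{n/\sqrt\tau,\ nm/\tau^2\})$ | $n/m^{1/4}$ | Theorem 5 |
| One pass, $D\le m\ln n/\tau$ | $\tilde\Theta(n/\tau)$ | $n/m^{1/2}$ | Proposition 6 |

*Table 1: Bits needed to screen at threshold $\tau$, for worst-case frequencies. The upper bounds have an additional term $\tilde O(k)$.*

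The upper bounds $n/\sqrt\tau$ and $n/\tau$ come from Theorem 3, and $n$ comes from exact counting.

The bound $nm/\tau^2$ is the count sketch of [1]. By Hoeffding's inequality, all non-targets have $|\mathbf F[i]|=O(\sqrt{m\log n})$ with high probability. Width $\tilde O(k+nm/\tau^2)$ therefore gives error $\tau/8$ (Fact 7 in the Appendix). If $\tau\ge K\sqrt{m\ln n}$, then by (2) the threshold $3\tau/8$ returns all significant SNPs and only targets. For smaller $\tau$, exact counting already takes $\tilde O(nm/\tau^2)$ bits.

### 3.2 Comparison with SkSES

For an arbitrary order, Theorem 3 improves on (1) by a factor $m/\tau^{3/2}$, up to logarithms. The two bounds cross at $\tau=m^{2/3}$. Above that threshold, Theorem 5 shows that (1) can be improved by at most logarithmic factors in the worst order. For interleaved orders the gain is $m/\tau$.

Interleaving also helps for the candidates originally considered in [1]. By (2), a SNP with $|\mathbf F[i]|\ge\epsilon m$ has $\chi_i^2\ge\epsilon^2m$. If $\epsilon^2m\ge K\ln n$ and $D\le\epsilon^{-2}\ln n$, Theorem 3(ii) returns all such SNPs with

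$$O\!\left(k\log(nm)+\frac n{\epsilon^2m}\log n\,\log\frac{\log n}\epsilon\right)\text{ bits}.$$

For constant $\rho$ and $\epsilon$, the factor $\log m$ in (1) becomes $\log\log n$. The list also includes the rare SNPs of equal significance.

### 3.3 Correlated SNPs

The analysis in [1] assumes that different SNPs are independent, which fails under linkage disequilibrium. Suppose only that the vectors are independent, with the marginals of Section 2.1. Then Theorem 3(ii) holds unchanged, and Theorem 3(i) holds with one more factor of $\log n$. We verify this at the end of its proof.

## 4 Conclusion

Counting each SNP on a short window and sketching a transform of that count finds all significant SNPs, rare or common. In the model of [1], and over the range of Table 1, the better of this method and the count sketch is optimal up to logarithmic factors and the additive term $\tilde O(k)$. This holds both for the worst order and for well interleaved orders.

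Unlike a linear sketch, the method needs each sample to arrive as a unit. Its constants are not optimized, and we have not tested it on genomic data. We do not know whether the dependence on $D$ in Theorem 3 is optimal between the two extremes.

## Appendix

### A. Proofs

Entropy, mutual information and KL divergence are measured in nats. Total variation distance is written TV. For a vector $z$, we write $z_{-k}$ for $z$ with its $k$ entries of largest absolute value set to zero.

#### Proof of Lemma 1

Put $a=f_i^+/m$, $b=f_i^-/m$, $s=a+b$ and $s'=2-s$. If $a=b$, all terms vanish. Otherwise $\chi_i^2=m(a-b)^2(1/s+1/s')$, and

$$\phi(a)-\phi(b)=(a-b)\left(\frac1{\sqrt a+\sqrt b}+\frac1{\sqrt{1-a}+\sqrt{1-b}}\right).$$

The two denominators lie in $[\sqrt s,\sqrt{2s}]$ and $[\sqrt{s'},\sqrt{2s'}]$. Hence the square of the last factor lies between $\frac12(1/s+1/s')$ and $2(1/s+1/s')$. □

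#### Proof of Lemma 2

KL divergence dominates squared Hellinger distance, so for Bernoulli laws

$$\mathrm{KL}(a\|p)\ge(\sqrt a-\sqrt p)^2+(\sqrt{1-a}-\sqrt{1-p})^2\ge\tfrac12(\phi(a)-\phi(p))^2.$$

The Chernoff bound for the two tails gives $\Pr[u\,\mathrm{KL}(Z/u\,\|\,p)\ge y]\le2e^{-y}$, which proves the first claim. Integrating it gives $\mathbb Ee^{\xi^2/4}\le1+\int_0^\infty\frac14e^{x/4}\cdot2e^{-x/2}\,dx=3$. □

**Fact 7** ([2]). *There is a constant $K_0$ with the following property. Fix $z\in\mathbb Z^n$, and take a count sketch of width $w\ge K_0k$ and depth $d\ge K_0\ln n$. With probability at least $1-n^{-3}$, for every $i$, more than half of the row estimates of $z_i$ are within $K_0\|z_{-k}\|_2/\sqrt w$ of $z_i$. In particular, so is their median.*

#### Proof of Theorem 3

The definitions give $1\le T\le\min\{n,m\}$, $u\ge m/(2T)$ and

$$\Delta^2\ge\frac\tau{2T}\ge\frac K2\ln n.\tag{3}$$

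Let $\theta_i=\phi(\rho_{i1})-\phi(\rho_{i2})$, which is zero for a non-target. Let $z_i$ be the signed sum of the two values inserted for SNP $i$.

*Signal.* Apply Lemma 2 to the two window counts and the two full counts of every SNP. With probability at least $1-8n^{-3}$, all $4n$ resulting variables satisfy $\xi^2\le8\ln n$. On this event, for large $K$,

$$|z_i-\sqrt u\,\theta_i|\le1+2\sqrt{8\ln n}\le\Delta/12.\tag{4}$$

If $\chi_i^2\ge\tau$, then Lemma 1 gives $\sqrt m\,|\theta_i|\ge\sqrt{\tau/2}-2\sqrt{8\ln n}\ge\frac23\sqrt\tau$. Equivalently, $\sqrt u\,|\theta_i|\ge\frac23\Delta$.

*Sketch error.* A group has at most $n'=(1+2DT/m)\cdot2n/T$ SNPs. A non-target has $|z_i|\le1+|\xi_i^+|+|\xi_i^-|$, where $\xi_i^\pm$ are its two window variables.

These variables are independent. By the exponential moment in Lemma 2 and Markov's inequality, their squares sum over the group to at most $4(2n'\ln3+3\ln n)$, except with probability $n^{-3}$. The vector sketched for the group then has $\|z_{-k}\|_2^2=O(n'+\log n)$. By (3),

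$$\frac{n'+\log n}{\Delta^2}=O\!\left(1+\frac n\tau\Big(1+\frac{DT}m\Big)\right).$$

With a large enough constant in $w$, Fact 7 gives error at most $\Delta/12$.

*Correctness.* There are at most $n$ groups, so the total failure probability is at most $8n^{-3}+2n^{-2}\le1/n$. Outside the failure events, the estimate has absolute value at least $\Delta/2$ for each SNP with $\chi_i^2\ge\tau$, and at most $\Delta/6$ for each non-target. The threshold $\Delta/3$ separates the two. At most $k$ SNPs pass it, so the cap on $L$ excludes none of them.

*Space.* An accurate row estimate has absolute value at most $2\sqrt u+1+\Delta/12\le4\sqrt u$. We store the sketch counters modulo $\lceil10\sqrt u\rceil$ and read them as residues of least absolute value. This leaves the accurate rows unchanged, so the median stays accurate. Each counter thus takes $O(\log m)$ bits.

When the sketch of group $G+2$ is allocated, one label has supplied $((G+1)\nu+1)u$ vectors. Since $\nu u\ge D$, the other label has supplied more than $G\nu u$. Group $G$ has therefore been released, and at most two sketches exist at any time.

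The total space is $O((n/T+wd)\log m+k\log n)$. The definition of $T$ gives

$$\frac nT=O\!\left(1+\frac{n\log n}\tau+n\sqrt{\frac{D\log n}{m\tau}}\right),\qquad\frac{nDT\log n}{m\tau}=O\!\left(n\sqrt{\frac{D\log n}{m\tau}}\right).$$

This proves (i).

For (ii), the third term in the definition of $T$ is not the minimum, and $u\ge D$. Each group is then a single block, whose values $z_i$ we store exactly. All arrays together take $O(\lceil n/T\rceil\log(u+1))$ bits. If $T=n$, this is $O(\log m)$. Otherwise $T\ge\tau/(2K\ln n)$, and the stated bound follows.

*Correlated SNPs.* Independence between SNPs was used only to bound $\|z_{-k}\|_2$, which part (ii) does not need. Without it, (4) still gives $\|z_{-k}\|_2^2=O(n'\log n)$. For part (i) it is then enough to multiply $w$ by $O(\log n)$. □

#### Proof of Theorem 4

Choose $p_1,\dots,p_n$ independently and uniformly from $\{0,1/2\}$. In the null instance both groups have frequencies $p$. For $i$ with $p_i=0$, alternative $i$ raises the case frequency of SNP $i$ to $2\tau/m$.

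Under alternative $i$, Chebyshev's inequality gives $\chi_i^2\ge f_i^+\ge\tau$ with probability at least $0.9$. So $i\in L$ with probability at least $0.8$. Since $|L|\le n/10$,

$$\mathbb E_p\sum_{i:\,p_i=0}\Big(\Pr_{\mathrm{alt}\ i}[i\in L]-\Pr_{\mathrm{null}}[i\in L]\Big)\ge0.4n-0.1n=0.3n.\tag{5}$$

Fix the random choices of the algorithm so that (5) holds.

Let $Y=\sum_jf_j^+\mathbf a_j$ and $Y_i=Y-f_i^+\mathbf a_i$. For fixed $p$, put $v_i(s)=\mathrm{TV}(Y_i,\,Y_i+s\mathbf a_i)$. Translation preserves TV, so $v_i$ is subadditive.

Let $e_i=\sqrt{I(f_i^+;Y)/2}$, evaluated with $p_i$ set to $1/2$. Both $v_i$ and $e_i$ depend only on the frequencies $p_j$ with $j\ne i$. The counts are independent given $p$, so $\sum_{i:\,p_i=1/2}2e_i^2\le S\ln2$. Averaging over $p$ gives $\sum_i\mathbb Ee_i^2\le S$.

Let $\pi$ be the mass function of $\mathrm{Bin}(m,1/2)$. Let $r(f)$ be the TV distance between $Y_i+f\mathbf a_i$ and the law of $Y$ when $p_i=1/2$. Pinsker's and Jensen's inequalities give $\sum_f\pi(f)r(f)\le e_i$. Also $v_i(s)\le r(f)+r(f+s)$ for every $f$.

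The function $\pi$ is unimodal and at most $1/\sqrt m$. Hence $\sum_f\min\{\pi(f),\pi(f+s)\}\ge1/2$ for integers $0\le s\le\sqrt m/2$. Summing the previous inequality with these weights gives $v_i(s)\le4e_i$ for such $s$. By subadditivity,

$$v_i(s)\le4e_i\,(1+4s/\sqrt m)\qquad\text{for all integers }s\ge0.$$

The controls are independent of the cases and have the same law in both instances. Under alternative $i$ we have $\mathbb Ef_i^+=2\tau$. So term $i$ of (5) is at most $4e_i(1+8\tau/\sqrt m)$. By Cauchy–Schwarz, $0.3n\le4(1+8\tau/\sqrt m)\sqrt{nS}$, which proves the theorem. □

#### The Hard Distribution for Theorem 5

Put $q=64\tau/m$ and $Q=2q\le1/4$. Choose $p_1,\dots,p_n$ independently. With probability $1/2$, SNP $i$ is *common* and $p_i=1/2$. Otherwise it is *rare* and $p_i$ is uniform on $[q,Q]$. Let $B_i$ be the indicator that $i$ is common.

Given $p$, draw the cases $X_1,\dots,X_m$ with frequencies $p$. Consider a deterministic algorithm with states $M_t=\Phi_t(M_{t-1},X_t)$, each taking at most $2^S$ values. Expectations include the choice of $p$ unless we condition on it.

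In Lemmas 8 and 9 we fix $t$ and write $W=M_{t-1}$, $X=X_t$ and $M=M_t$. There, subscripts on $X$ denote coordinates.

Let $U_i=(W,X_{<i},p_{>i})$. For $x\in\{0,1\}$, let $P_i^x$ be the law of $M$ given $W$, $X_{<i}$, $p$ and $X_i=x$. Only the coordinates after $i$ remain random, so $P_i^x$ is determined by $U_i$. Define

$$\omega_i=\sum_y\frac{(P_i^1(y)-P_i^0(y))^2}{P_i^1(y)+P_i^0(y)}\ \in[0,2],$$

where $0/0=0$. This measures how strongly the next state reacts to SNP $i$.

The first lemma shows that the algorithm cannot direct this reaction at the rare SNPs. Its conditioning follows the pattern of the set disjointness proofs [13, 14].

**Lemma 8.** $\sum_i\mathbb E\,\omega_i\le84S$.

*Proof.* If $i$ is common, then $X_i$ is a fair bit given $(W,X_{<i},p)$. Its posterior after seeing $M$ is $P_i^1/(P_i^1+P_i^0)$. By Pinsker's inequality, its conditional mutual information with $M$ is at least $\omega_i/4$. The chain rule gives

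$$\sum_i\mathbb E[B_i\omega_i]\le4I(M;X\mid W,p)\le4S\ln2.\tag{6}$$

Let $J_i=I(W;X_{\le i},p_{>i})$, so that $J_0\le S\ln2$. Given $p_i$, the bit $X_i$ is independent of $U_i$. Therefore

$$J_{i-1}=I(W;X_{\le i},p_{\ge i})=J_i+I(W;p_i\mid X_{\le i},p_{>i}).$$

It follows that $\delta_i=I(W;B_i\mid X_{\le i},p_{>i})$ satisfies $\sum_i\delta_i\le S\ln2$. The pair $(X_{<i},p_{>i})$ is independent of $(B_i,X_i)$, so also $\delta_i=I(U_i;B_i\mid X_i)$.

Put $\beta_i=\Pr[B_i=1\mid U_i,X_i=0]$. Since $\Pr[B_i=1\mid X_i=0]\ge1/3$, Pinsker's inequality gives $\Pr[X_i=0,\ \beta_i<1/6]\le18\delta_i$.

Recall that $\omega_i$ is a function of $U_i$ and is at most 2, and that $p_i\le1/2$. Splitting according to whether $\beta_i\ge1/6$, we obtain

$$\tfrac12\mathbb E\omega_i\le\mathbb E[\omega_i\mathbf 1\{X_i=0\}]\le6\,\mathbb E[\omega_i\beta_i\mathbf 1\{X_i=0\}]+36\delta_i\le6\,\mathbb E[B_i\omega_i]+36\delta_i.$$

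Summing and using (6) gives $\sum_i\mathbb E\omega_i\le120S\ln2\le84S$. □

For rare $i$, let $\mathcal E_i=\{y:P_i^1(y)>2P_i^0(y)\}$, and define

$$C_i=X_i\mathbf 1\{M\in\mathcal E_i\},\qquad\sigma_i=\mathbb E[X_i-C_i\mid W,X_{<i},M,p]-p_i.$$

For common $i$, put $C_i=\sigma_i=0$. The vector $C$ marks the rare alleles that the algorithm recognizes. Both $C$ and $\sigma$ are functions of $(p,W,X)$, and $\mathbb E[C+\sigma\mid W,p]=0$.

**Lemma 9.** $\mathbb E\|C\|_1\le504\,QS$ *and* $\mathbb E\|\sigma\|_2^2\le504\,Q^2S$.

*Proof.* Fix a rare $i$, condition on $(W,X_{<i},p)$, and drop the subscript from $P_i^x$. The law of $M$ is $\bar P=p_iP^1+(1-p_i)P^0$. Let $\omega(y)$ be the term of $\omega_i$ indexed by $y$.

For $y\in\mathcal E_i$ we have $\bar P(y)\le P^1(y)\le6\omega(y)$. Hence $\mathbb EC_i=p_iP^1(\mathcal E_i)\le6Q\omega_i$. At such $y$ we have $\sigma_i=-p_i$, so $y$ contributes at most $6Q^2\omega(y)$ to $\mathbb E\sigma_i^2$.

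For $y\notin\mathcal E_i$ we have $\bar P(y)\ge P^0(y)/2\ge(P^0(y)+P^1(y))/6$. Bayes' rule gives

$$\sigma_i=p_i(1-p_i)\,\frac{P^1(y)-P^0(y)}{\bar P(y)}.$$

So $y$ again contributes at most $6Q^2\omega(y)$. Now sum over $y$ and $i$, and apply Lemma 8. □

The entries of $C$ may be strongly dependent. The next lemma splits $C$ into a few layers in which every conditional probability is small. It uses only that $C$ is spread, in the sense of [16].

**Lemma 10.** *Let $C\in\{0,1\}^n$ be random, with $\Pr[C_i=1\text{ for all }i\in V]\le Q^{|V|}$ for every $V\subseteq[n]$. Put $C^1=C$, and for $r\ge1$ define*

$$\kappa_i^r=\Pr[C_i^r=1\mid C^r_{<i}],\qquad A_i^r=C_i^r\,\mathbf 1\{\kappa_i^r\le e^2Q\},\qquad C^{r+1}=C^r-A^r.$$

*If $0<\eta<1$ and $R=\lceil\ln^2(e^2/\eta)\rceil$, then $\mathbb E\|C^{R+1}\|_1\le2\eta nQ$.*

*Proof.* Let $\mu_r=\mathbb E\|C^r\|_1=\sum_i\mathbb E\kappa_i^r$. Since $C^r\le C$, each value $c$ of $C^r$ has probability at most $Q^{\|c\|_1}$. Thus $H(C^r)\ge\mu_r\ln(1/Q)$.

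The binary entropy of $\kappa$ is at most $\kappa\ln(e/\kappa)$, so the chain rule gives $H(C^r)\le\sum_i\mathbb E[\kappa_i^r\ln(e/\kappa_i^r)]$. Combining the two bounds,

$$0\le\sum_i\mathbb E\big[\kappa_i^r\ln(eQ/\kappa_i^r)\big].$$

If $\kappa>e^2Q$, then $\kappa\ln(eQ/\kappa)\le-\kappa$. For the other terms we use

$$\kappa\ln(eQ/\kappa)=\kappa\ln(e/\eta)+\kappa\ln(\eta Q/\kappa)\le\kappa\ln(e/\eta)+\eta Q.$$

Since $\sum_i\mathbb E[\kappa_i^r\mathbf 1\{\kappa_i^r>e^2Q\}]=\mu_{r+1}$, we get

$$0\le-\mu_{r+1}+(\mu_r-\mu_{r+1})\ln(e/\eta)+\eta nQ.$$

With $\Lambda=\ln(e^2/\eta)$, this says that $\mu_{r+1}-\eta nQ\le(1-1/\Lambda)(\mu_r-\eta nQ)$. Since $\mu_1\le nQ$ and $R\ge\Lambda^2$, we conclude that $\mu_{R+1}\le\eta nQ+e^{-\Lambda}nQ\le2\eta nQ$. □

We now bound what the final state knows about the rare counts. Define

$$\Sigma_i=\sum_{t=1}^m(X_{t,i}-p_i),\qquad\alpha_i(p)=\mathbb E\Big[\,\big|\mathbb E[\Sigma_i\mid M_m,p]\big|\ \Big|\ p\Big],\qquad\mathcal A=\mathbb E\sum_{i\text{ rare}}\alpha_i(p).$$

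Up to scaling, $\Sigma_i$ is the score for $p_i$. Bounding the part of a score retained by $S$ bits through exponential moments is a known technique [15]. We apply it to each layer of Lemma 10 separately.

**Lemma 11.** *For $\tau_0\le\tau\le m/512$,*
$$\mathcal A=O\!\left(S\sqrt\tau\log\tau+\tau\log\tau\sqrt{nS/m}+n/\sqrt\tau\right).$$

*Proof.* Let $g_i$ be the sign of $\mathbb E[\Sigma_i\mid M_m,p]$ for rare $i$, and let $g_i=0$ for common $i$. Then $\mathcal A=\sum_t\mathbb E\langle g,X_t-p\rangle$.

Write $C_t,\sigma_t$ for the vectors of Lemma 9 at step $t$. The conditional mean of $g$ given $(p,X_1,\dots,X_t)$ depends only on $(p,M_t)$. The definition of $\sigma_t$ therefore gives

$$\mathcal A=\sum_t\mathbb E\langle g,\,C_t+\sigma_t\rangle.$$

Apply Lemma 10 to $C_t$, conditionally on $(p,M_{t-1})$, with $\eta=\tau^{-2}$. Its hypothesis holds because $C_t\le X_t$ and $C_t$ is supported on the rare SNPs. Here $R=O(\log^2\tau)$. Put $a_{t,i}^r=\kappa_{t,i}^r\mathbf 1\{\kappa_{t,i}^r\le e^2Q\}$. Then

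$$C_t+\sigma_t=\sum_{r=1}^R(A_t^r-a_t^r)+\zeta_t,\qquad\text{where}\quad\zeta_t=\sigma_t+\sum_{r=1}^Ra_t^r+C_t^{R+1}.$$

By Lemma 9,

$$\sum_r\mathbb E\|a_t^r\|_1=\sum_r\mathbb E\|A_t^r\|_1\le\mathbb E\|C_t\|_1=O(QS).\tag{7}$$

*The layers.* Fix $p$ and $r$. Given $X_1,\dots,X_{t-1}$ and $C_{t,<i}^r$, the variable $A_{t,i}^r$ is Bernoulli with mean $a_{t,i}^r$. These conditionings are nested in the lexicographic order of $(t,i)$, because $C_t^r$ is a function of $p,X_1,\dots,X_t$.

A Bernoulli variable $A$ of mean $a$ satisfies $\mathbb Ee^{y(A-a)}\le e^{a(e^y-1-y)}\le e^{ay^2}$ for $|y|\le1$. So for each fixed $\theta\in[-1,1]^n$ and $0<\lambda\le1$,

$$\mathbb E\left[\exp\Big(\lambda\sum_t\langle\theta,A_t^r-a_t^r\rangle-\lambda^2\sum_t\|a_t^r\|_1\Big)\ \Big|\ p\right]\le1.$$

Given $p$, the vector $g$ takes at most $2^S$ values. Replacing $\theta$ by $g$ thus gives an expectation of at most $2^S$. Jensen's inequality, followed by averaging over $p$, yields

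$$\sum_t\mathbb E\langle g,A_t^r-a_t^r\rangle\le\frac S\lambda+\lambda\sum_t\mathbb E\|a_t^r\|_1.$$

Sum over $r$, and use (7) and $mQ=128\tau$. The total is $RS/\lambda+O(\lambda\tau S)$. Taking $\lambda=\sqrt{R/\tau}$, which is at most 1 for large $\tau_0$, makes it $O(S\sqrt\tau\log\tau)$.

*The remainder.* The vector $\zeta_t$ is a function of $p,X_1,\dots,X_t$. It has mean zero given $p,X_1,\dots,X_{t-1}$, because $C_t+\sigma_t$ and each $A_t^r-a_t^r$ do. Hence the $\zeta_t$ are orthogonal.

Each entry of $\sum_ra_t^r$ lies in $[0,Re^2Q]$. So Lemma 9, inequality (7) and Lemma 10 give

$$\mathbb E\|\zeta_t\|_2^2=O(Q^2S+RQ^2S+\eta nQ).$$

Since $\|g\|_2\le\sqrt n$, Cauchy–Schwarz gives

$$\mathbb E\Big\langle g,\sum_t\zeta_t\Big\rangle=O\!\left(\sqrt{nm(RQ^2S+\eta nQ)}\right)=O\!\left(\tau\log\tau\sqrt{nS/m}+n/\sqrt\tau\right).$$

Adding the two contributions proves the lemma. □

#### Proof of Theorem 5

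Let $h_i(p',p)$ be the probability that $i\in L$ when the cases have frequencies $p'$ and the controls have frequencies $p$. Let $\mathbf e_i$ be the $i$-th unit vector. Call $i$ *eligible* if $p_i\in[q,3q/2]$, an event of probability $1/4$.

Take an eligible $i$ and $p'=p+\frac q2\mathbf e_i$. Then $\mathbf F[i]$ has mean $qm/2$, the sum $f_i$ has mean at most $3.5qm$, and both have variance at most $3.5qm$. By Chebyshev's inequality, with probability at least $1-70/(qm)\ge0.9$ we have both $\mathbf F[i]\ge qm/4$ and $f_i\le4qm$. In that event $\chi_i^2\ge qm/64=\tau$.

Thus $h_i(p',p)\ge0.8$. Since $\sum_ih_i(p,p)\le n/10$,

$$\mathbb E\sum_{i\text{ eligible}}\Big(h_i\big(p+\tfrac q2\mathbf e_i,\,p\big)-h_i(p,p)\Big)\ge0.8\cdot\frac n4-\frac n{10}=\frac n{10}.\tag{8}$$

Fix the algorithm's random bits so that (8) holds.

Because the cases come first, $h_i(p',p)=\mathbb E_{p'}[\psi(M_m)]$, where $\psi$ takes values in $[0,1]$ and does not depend on $p'$. For $p_i'\in[q,Q]$, differentiating the Bernoulli likelihood gives

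$$\left|\frac{\partial h_i}{\partial p_i'}(p',p)\right|=\frac{\big|\mathbb E_{p'}[\psi(M_m)\sum_t(X_{t,i}-p_i')]\big|}{p_i'(1-p_i')}\le\frac2q\,\alpha_i(p').$$

For $0\le s\le q/2$, translation by $s$ maps $[q,3q/2]$ into $[q,Q]$, where the prior has constant density. Therefore

$$\mathbb E\big[\mathbf 1\{i\text{ eligible}\}\,\alpha_i(p+s\mathbf e_i)\big]\le\mathbb E\big[\mathbf 1\{i\text{ rare}\}\,\alpha_i(p)\big].$$

Integrating the derivative over $s\in[0,q/2]$ shows that the left side of (8) is at most $\mathcal A$. So $\mathcal A\ge n/10$.

For large $\tau_0$, the last term in Lemma 11 is at most $n/20$. Hence either $S\sqrt\tau\log\tau=\Omega(n)$ or $\tau\log\tau\sqrt{nS/m}=\Omega(n)$. These are the two bounds in the theorem. □

#### Proof of Proposition 6

We follow the argument of [9]. Under $P$, all frequencies are $1/2$. Under $P_i$, the case frequency of SNP $i$ is $1/2+\gamma$, where $\gamma=2\sqrt{\tau/m}\le1/4$.

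By Chebyshev's inequality and (2), $P_i[\chi_i^2\ge\tau]\ge0.9$. Hence $\sum_i(P_i[i\in L]-P[i\in L])\ge0.7n$. Fix the random bits so that this holds.

Consider a step that reads a case $X$ and moves from state $W$ to state $M$. Put $y_i=\mathbb E_P[2X_i-1\mid W,M]$. The ratio of the transition probabilities under $P_i$ and $P$ is $1+2\gamma y_i$.

We have $\mathbb E_Py_i=0$, and $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$. So this step adds at most $4\gamma^2\mathbb E_Py_i^2$ to the divergence $\mathrm{KL}(P\|P_i)$ between the state sequences. Steps that read controls add nothing.

By Pinsker's inequality and the independence of the coordinates,

$$\sum_i\mathbb E_Py_i^2\le2\sum_iI(X_i;M\mid W)\le2S.$$

The $n$ divergences therefore sum to at most $8\gamma^2mS=32\tau S$. Pinsker's inequality and Cauchy–Schwarz now give $0.7n\le\sqrt{16n\tau S}$, so $S=\Omega(n/\tau)$. □
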